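# Critical Dissipation for Collective Compromise on Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Members of a moving group keep changing whom they attend to. We ask how much direction-free dissipation such a group needs, in the worst case, to settle on a single compromise. In the damped second-order alignment model, let $\Lambda$ bound from below each agent's squared damping divided by its total coupling, and let the preferred directions lie in an arc or spherical cap of width $\Delta<\pi$. Suppose $\Lambda\ge\sec(\Delta/2)+3$ on the circle, or $\Lambda\ge\sec(\Delta/2)+42$ on a sphere of any dimension. We prove that all motions starting at rest in the arc or cap then converge exponentially to one another, on every prescribed time-varying directed network that is uniformly connected to its informed members. This threshold is asymptotically sharp as $\Delta\to\pi$. On the circle with $0<\Delta<\pi/2$, the exact threshold is $4$. Both lower bounds use undirected networks and two fixed targets, and hold however well the leaders are damped. The dissipation of uninformed participants can therefore set the long-time boundary between compromise and decision.

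## I. Introduction

When informed individuals disagree about where to go, an animal group may travel between their preferred directions or commit to one of them [2,3]. Individuals with no preference can change the outcome [4]. Analytical models obtain the passage from compromise to decision by making the couplings depend on the headings [5], or by adding higher harmonics to the turning response. A sinusoidal response to two fixed, equal cues cannot produce it [6].

Colombo, Eyrea Irazú, Schaposnik and Unwin [1] proposed that uninformed participants stabilize compromise through dissipation alone. For a second-order model on a fixed graph, they proved local stability under small conflict. Assuming that the compromise branch ends in a fold, they showed that damping delays the subsequent escape. They left time-varying networks and multiple options as open extensions.

On a fixed graph this proposal meets two obstacles. Damping cannot move an equilibrium. Moreover, the assumed fold does not occur at any conflict angle below $\pi$ (Proposition 1). Rewiring changes the problem, because it supplies energy that the damping must remove.

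Existing results on time-varying networks do not settle this competition. For first-order Kuramoto networks, Lu and Atay [7] prove that trajectories attract one another while phase differences stay below $\pi/2$. Beyond that angle the linearized couplings change sign. With inertia, there are synchronization and invariance results for leaderless groups [8,9] and energy estimates for monotonically varying couplings [10]. Periodic coupling is also known to cause parametric resonance [11].

We establish three main results.

1. An explicit amount of damping guarantees a unique compromise for any conflict below $\pi$. It is independent of group size, number of options, rewiring speed and dimension.
2. If the uninformed agents are underdamped, rewiring can amplify any nonzero conflict until their headings are arbitrary.
3. Near maximal conflict, even overdamped uninformed agents can commit to one side, merely by alternating between two leaders.

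The second and third results show that the first is sharp at small conflict on the circle, and asymptotically sharp at large conflict in every dimension.

Several ingredients are classical. Splitting an overdamped agent into two first-order stages is standard in linear consensus [12], and we use contraction in a state-dependent norm as in [13]. Weighting a perturbation by its height in a hemisphere goes back to Jäger and Kaul [14]. The third result is an instance of Kapitza's averaged force [15]. The main new ingredient is a family of velocity-dependent weights that bounds this force on all networks at once, with the correct leading constant.

## II. Model and dissipation ratio

### A. Structure

We use the equations of motion of [1], with time-dependent coefficients:

$$
\ddot\theta_i+\gamma_i\dot\theta_i=\alpha_i(t)\sin(\phi_i(t)-\theta_i)+\kappa\sum_{j\ne i}a_{ij}(t)\sin(\theta_j-\theta_i).
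$$

Here $i=1,\dots,N$ and $\gamma_i>0$. Agent $i$ is *uninformed* if $\alpha_i\equiv0$.

We regard each target as an extra node with a prescribed heading. The model then reads

$$
\ddot\theta_i+\gamma_i\dot\theta_i=\sum_{j\neq i}w_{ij}(t)\sin(\theta_j-\theta_i),\tag{1}
$$

where $j$ runs over agents and finitely many targets. The weights $w_{ij}\ge0$ and the target headings are prescribed measurable functions of time. The weights need not be symmetric. All targets stay in the *arc* $[-\beta,\beta]$, where $\Delta=2\beta\in(0,\pi)$ is the conflict angle.

For headings $x_i$ on the unit sphere $\mathbb S^n$, the corresponding model is

$$
\nabla_t\dot x_i+\gamma_i\dot x_i=\sum_{j\ne i}w_{ij}(t)\big(x_j-(x_i\cdot x_j)x_i\big),\tag{2}
$$

with $\nabla_t$ the covariant derivative. The targets stay in a *cap* $\{x:e\cdot x\ge\cos\beta\}$, for a fixed unit vector $e$. For $n=1$ this is (1). For $n=2$ it is a noiseless inertial spin model [16] with leaders.

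### B. Network

The *load* of agent $i$ is $\sum_jw_{ij}(t)$. A group has *dissipation ratio at least $\Lambda$* if

$$
\gamma_i^2\ge\Lambda\sum_jw_{ij}(t)\qquad\text{for all }i,t.
$$

Information must reach every agent, which we express as follows.

**Condition (C).** There are $a,T>0$ and an integer $L$ with this property. For each $t_0\ge0$ there are sets $S_0\subseteq\dots\subseteq S_L$, with $S_0$ the targets and $S_L$ all nodes, such that

$$
\int_{t_0+(l-1)T}^{t_0+lT}\ \sum_{j\in S_{l-1}}w_{ij}\,dt\ge a\qquad\text{for }i\in S_l\setminus S_{l-1}.
$$

This holds with $L=N$ if, in every window of length $T$, each agent can be reached from a target along links of integrated weight at least $a$. The network may be disconnected at every instant.

### C. Compromise

Under rewiring, a compromise is a trajectory. We say that a group has a *unique compromise* if any two solutions starting at rest in the arc or cap converge to one another.

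The *critical ratio* $\Lambda_c(\Delta,n)$ is the infimum of those $\Lambda$ for which every group on $\mathbb S^n$ satisfying (C), with ratio at least $\Lambda$, has a unique compromise.

The following elementary observation explains why we look beyond static bifurcations.

**Proposition 1 (No static fold).** *Consider (1) on a fixed, connected, undirected graph with at least one informed agent and targets $\pm\Delta/2$. The compromise branch starting at $\Delta=0$ continues through all $\Delta<\pi$ as a nondegenerate local minimum of the potential energy.*

The two-module reduction in [1] is such a network, with two agents. Hence the fold in $(0,\pi)$ assumed in Theorem 2 of [1] does not exist.

## III. Main results

Proofs are given in the Supplementary Information (SI).

### A. Unique compromise under arbitrary rewiring

**Theorem 1 (Compromise on the circle).** *Suppose that (1) has dissipation ratio at least*

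$$
\Lambda=\begin{cases}4,&\Delta<\pi/2,\\ \sec(\Delta/2)+3,&\pi/2\le\Delta<\pi.\end{cases}
$$

*There is a compact, convex, forward invariant set $\mathcal D$ of states $X=(\theta,\dot\theta)$ with headings in the arc, which contains all such states of rest. Under (C), any two solutions starting in $\mathcal D$ satisfy*

$$
\|X(t)-\tilde X(t)\|_\infty\le Ke^{-\lambda t}\|X(0)-\tilde X(0)\|_\infty .
$$

*The constants $K,\lambda>0$ depend only on $\Delta$, $a$, $T$, $L$, $\min\gamma_i$ and $\max\gamma_i$.*

Each agent can check the damping hypothesis from its own load. If the weights and targets are periodic, the contraction principle gives exactly one periodic solution in $\mathcal D$, and it attracts all of $\mathcal D$.

**Theorem 2 (Compromise in every dimension).** *Suppose that (2) has dissipation ratio at least $\sec(\Delta/2)+42$. Solutions starting at rest in the cap remain in the cap. Under (C), any two of them satisfy*

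$$
\max_i\operatorname{dist}(x_i(t),\tilde x_i(t))\le Ke^{-\lambda t}\max_i\operatorname{dist}(x_i(0),\tilde x_i(0)).
$$

*The constants depend on the same quantities as in Theorem 1, and not on $n$.*

### B. Fragmentation of underdamped participants

A *schedule* is a piecewise constant choice of undirected links between agents. A state is *parked* if every agent is at rest and each leader points at its target.

**Theorem 3 (Amplification of conflict).** *Let $d>0$, $0<\Lambda<4$ and $\gamma^2=\Lambda d$. There is a constant $C_\Lambda$ such that the following holds on the circle for all $\Delta\in(0,\pi)$ and $N_0\ge1$. Take two leaders with fixed targets $\pm\Delta/2$, strength $\alpha=d/2$ and any positive damping. Add $N_0+\lceil C_\Lambda\log(2\pi/\Delta)\rceil$ uninformed agents with damping $\gamma$, and allow only schedules with all loads at most $d$.*

*(a) From any parked state, some schedule brings $N_0$ designated uninformed agents arbitrarily close to rest at any $N_0$ prescribed headings.*

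*(b) Under some schedule satisfying (C), the group does not have a unique compromise.*

For $\Delta<\pi/2$ the change at $\Lambda=4$ is abrupt. At ratio $4$, nobody in a group starting at rest in the arc can leave it. Just below $4$, almost all of a large group can be turned opposite to the compromise, or split into arbitrary factions. The order of encounters acts like the agenda in McKelvey's voting theorem [17].

### C. Decision through alternating attention

**Theorem 4 (Dissipation-controlled decision).** *Fix $\chi>0$ and $\mu\in\mathbb R$ with $|\mu|^{2/3}+\chi^{2/3}<1$. The equation*

$$
\mu+\sin\theta-\chi\tan\theta=0\tag{3}
$$

*has three roots $\vartheta_-<\vartheta_0<\vartheta_+$ in $(-\pi/2,\pi/2)$. Fix a small $\varrho>0$, let $\Lambda$ be sufficiently large, and set $\cos(\Delta/2)=\chi/\Lambda$.*

*On the circle, take any number of uninformed agents with damping $\gamma$. Join each of them, by an undirected link of weight $d=\gamma^2/\Lambda$, alternately to a leader with target $+\Delta/2$ and to one with target $-\Delta/2$. Let the respective dwell times be $(1\pm\mu/\Lambda)/\sqrt d$. The leaders start at rest on their targets.*

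*Given any $\Lambda_L\ge\Lambda$, the leaders' strength and damping can be chosen, with ratio at least $\Lambda_L$, so that:*

- *an uninformed agent starting at rest in $[\vartheta_0+\varrho,\ \pi/2-\varrho]$ eventually stays within $\varrho$ of $\vartheta_+$;*
- *one starting at rest in $[-\pi/2+\varrho,\ \vartheta_0-\varrho]$ eventually stays within $\varrho$ of $\vartheta_-$.*

For equal attention, $\mu=0$, the two decisions are $\vartheta_\pm=\pm\arccos\chi$. For fixed $\chi>1$ and large $\Lambda$, Theorem 1 gives the same kind of group a unique compromise. In this sense the transition lies at

$$
\pi-\Delta_c=(2+o(1))\,\frac{d}{\gamma^2}.\tag{4}
$$

For unequal attention, the roots of (3) fold on the astroid $|\mu|^{2/3}+\chi^{2/3}=1$, as in the Stoner–Wohlfarth model of magnetic hysteresis [18].

### D. The decision landscape

**Corollary (Critical dissipation).** *For every $n\ge1$ and $\Delta\in(0,\pi)$,*

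$$
4\le\Lambda_c(\Delta,n)\le\sec(\Delta/2)+42,
$$

*and, uniformly in $n$,*

$$
\lim_{\Delta\to\pi}\Lambda_c(\Delta,n)\cos(\Delta/2)=1 .
$$

*On the circle, $\Lambda_c\le\sec(\Delta/2)+3$ for all $\Delta$, and $\Lambda_c=4$ for $\Delta<\pi/2$. All these statements remain true if only undirected networks with two fixed targets are admitted.*

## IV. Discussion

### A. Dissipation as a control parameter

These results support the central idea of [1], through a different mechanism. When a heading oscillates between two attractions, inertia produces a mean force that pushes it away from their bisector. Near maximal conflict this force has relative size $1/\Lambda$, while the restoring force has size $\cos(\Delta/2)$. Theorem 4 realizes this balance. Theorems 1 and 2 show that, to leading order as $\Delta\to\pi$, no larger network and no other pattern of attention destabilizes compromise sooner.

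In Theorems 3 and 4 the leaders may be as well damped as one likes, so the uninformed agents set the threshold. The shift (4) persists for infinite observation time, unlike a delay near a saddle-node ghost.

### B. Extensions

We have not determined $\Lambda_c$ exactly for $\Delta\ge\pi/2$ or for $n\ge2$. It is a worst-case quantity, and a particular random rewiring process may need less damping. Our networks are prescribed in time, so couplings that respond to the headings, as in [5], are not covered. Neither are unbounded noise or initial headings spread around the whole circle.

## References

[1] L. Colombo, M. E. Eyrea Irazú, L. P. Schaposnik and J. Unwin, Stabilizing role of uninformed participants in collective decision making, arXiv:2606.11259.

[2] I. D. Couzin, J. Krause, N. R. Franks and S. A. Levin, Nature **433**, 513 (2005).

[3] V. H. Sridhar *et al.*, Proc. Natl. Acad. Sci. USA **118**, e2102157118 (2021).

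[4] I. D. Couzin *et al.*, Science **334**, 1578 (2011).

[5] N. E. Leonard *et al.*, Proc. Natl. Acad. Sci. USA **109**, 227 (2012).

[6] M. Salahshour, Selection rules for the harmonic spectroscopy of animal decisions, arXiv:2610.00990.

[7] W. Lu and F. M. Atay, Stability of phase difference trajectories of networks of Kuramoto oscillators with time-varying couplings and intrinsic frequencies, arXiv:1805.08457.

[8] Y.-P. Choi, S.-Y. Ha and S.-B. Yun, Physica D **240**, 32 (2011).

[9] I. Markou, Invariance of velocity angles and flocking in the Inertial Spin model, arXiv:2110.14388.

[10] L. Colombo, M. E. Eyrea Irazú, D. Martín de Diego, M. D. Sánchez and M. Zuccalli, Variational integrators for time-dependent Lagrangian systems on Lie groups, arXiv:2611.25313.

[11] F. Baumann, I. M. Sokolov and M. Tyloo, Periodic coupling inhibits second-order consensus on networks, arXiv:2008.08163.

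[12] J. Qin, H. Gao and W. X. Zheng, Syst. Control Lett. **60**, 390 (2011).

[13] F. Forni and R. Sepulchre, A differential Lyapunov framework for contraction analysis, arXiv:1208.2943.

[14] W. Jäger and H. Kaul, Manuscripta Math. **28**, 269 (1979).

[15] P. L. Kapitza, Zh. Eksp. Teor. Fiz. **21**, 588 (1951).

[16] A. Cavagna *et al.*, J. Stat. Phys. **158**, 601 (2015).

[17] R. D. McKelvey, J. Econ. Theory **12**, 472 (1976).

[18] E. C. Stoner and E. P. Wohlfarth, Phil. Trans. R. Soc. A **240**, 599 (1948).

---

# Supplementary Information

Throughout, $b=\cos\beta$ and $\varepsilon=1/\Lambda$. Differential relations hold almost everywhere.

## A. Fixed networks

*Proof of Proposition 1.* Consider an equilibrium with all headings in $(-\pi/2,\pi/2)$, and put $c_i=\cos\theta_i$. The potential has Hessian entries

$$
H_{ii}=\sum_jw_{ij}\cos(\theta_j-\theta_i),\qquad H_{ij}=-w_{ij}\cos(\theta_j-\theta_i).
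$$

Torque balance says that $\sum_jw_{ij}e^{\mathrm i\theta_j}=H_{ii}e^{\mathrm i\theta_i}$, so $H_{ii}c_i=\sum_jw_{ij}c_j$. With sums now over agents only, it follows that

$$
v^\top Hv\ge\frac12\sum_{i,j}w_{ij}c_ic_j\Big(\frac{|v_i|}{c_i}-\frac{|v_j|}{c_j}\Big)^2+b\sum_i\frac{\alpha_iv_i^2}{c_i}.
$$

By connectedness this is positive for $v\ne0$.

Such an equilibrium lies in the arc. Indeed, if the largest heading exceeded $\beta$, every torque on an agent attaining it would be nonpositive, hence zero. That agent would be uninformed and its neighbors would share its heading. By connectedness nobody would be informed. The smallest heading is treated in the same way.

The implicit function theorem and compactness of the arc now continue the branch over $[0,\pi)$. $\square$

## B. A contraction criterion

### Normalization

In the equation of agent $i$, a prime or $D$ denotes $(\Lambda/\gamma_i)\,d/dt$, taken covariantly on tangent vectors. Set $\nu_{ij}=\Lambda w_{ij}/\gamma_i^2$ for $j\neq i$, and choose $\nu_{ii}\ge0$ so that $\sum_j\nu_{ij}=1$.

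We drop the index $i$ and write $\langle g_j\rangle=\sum_j\nu_{ij}g_j$. With $\omega=x'$, equation (2) becomes

$$
\varepsilon\omega'+\omega=\langle f_j\rangle,\qquad f_j=x_j-C_jx,\qquad C_j=x\cdot x_j .
$$

Since $|f_j|^2=1-C_j^2\le1$, the bound $|\omega|\le1$ is preserved. On the circle we identify $\omega=\theta'$ and $f_j=\sin(\theta_j-\theta)$.

Let $k\in\{1,2\}$ and $\Lambda\ge4k$. Let $\sigma$ be the smaller root of $\sigma(1-k\sigma)=\varepsilon$, and put $\tau=1-k\sigma\ge\frac12$ and $\mathcal L=\tau D+k$. Then

$$
\mathcal L(\sigma D+1)=\varepsilon D^2+D+k,\qquad \frac1\sigma=\Lambda-\frac k\tau.\tag{S1}
$$

If $\varepsilon u'+u=\langle g_j\rangle$, then

$$
\mathcal L(-\sigma|u|^2)=(1+\tau)|u|^2-2u\cdot\langle g_j\rangle\ge\tau|u|^2-\langle|g_j|^2\rangle.\tag{S2}
$$

### Variations

Let $v_i$ be the derivative of $x_i$ with respect to a parameter in the initial data. For targets, $v_j=0$. Put $y=v+\sigma v'$. Differentiating the equation of motion gives

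$$
\mathcal Ly=\langle(k-C_j)v+\Pi v_j\rangle-\varepsilon Rv,\qquad Rv=|\omega|^2v-(v\cdot\omega)\omega .
$$

Here $\Pi$ projects onto the tangent space at $x$, and $R$ is the curvature term of the sphere.

Let $\xi$ be a parallel unit tangent field along $x$. Define

$$
\zeta_j=\xi\cdot x_j,\qquad h_j=\sqrt{1-\zeta_j^2},\qquad G=\big|(k-\langle C_j\rangle)\xi-\varepsilon R\xi\big|.
$$

Because $v_j\perp x_j$ and $R$ is symmetric,

$$
\mathcal L(\xi\cdot y)\le G|v|+\langle h_j|v_j|\rangle.\tag{S3}
$$

On the circle with $k=1$, we have $\xi=\pm1$, $R=0$, $h_j=|C_j|$ and $G=1-\langle C_j\rangle$.

**Lemma A.** *Suppose each agent carries locally Lipschitz functions of time $A$ and $B_\xi$, jointly continuous in time and in an index $\xi$ from a compact set. Suppose $A_j\ge0$ for targets, and*

$$
\sigma A'+A\ge\min_\xi B_\xi,\qquad \mathcal LB_\xi\ge gA+\langle g_jA_j\rangle,
$$

*with uniformly bounded coefficients $g,g_j\ge0$. If all $A$ and $B_\xi$ are initially nonnegative, they remain so.*

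*Proof.* Let $\mathcal N(t)$ be the largest of their negative parts. Variation of constants gives $\mathcal N(t)\le\mathrm{const}\int_{t_0}^t\mathcal N$. By Grönwall's inequality, $\mathcal N=0$. $\square$

**Lemma B.** *Assume (C). Along a solution with $|\omega|\le1$, suppose there are a constant $\rho>0$, weights $P\in[\rho,1]$ on all nodes, and weights $Q_\xi\in[\rho,2]$ on agents, regular on agents as in Lemma A, such that*

$$
Q_\xi\le P+\sigma P',\qquad \mathcal LQ_\xi\ge GP+\langle h_jP_j+r_j\rangle,\tag{S4}
$$

*where $r_j\ge0$ and $h_j+r_j\ge\rho$. Then $\max_i(|v_i|+|y_i|)$ is at most $Ke^{-\lambda t}$ times its initial value. The constants depend only on $\rho,\Lambda,a,T,L$ and the bounds on $\gamma_i$.*

*Proof.* Use the norm

$$
\|(v,y)\|_t=\max_{i,\xi}\max\Big\{\frac{|v_i|}{P_i},\ \frac{\xi\cdot y_i}{Q_{i,\xi}}\Big\},
$$

and suppose it is at most $1$ at time $t_0$. Put $A=P-|v|$ and $B_\xi=Q_\xi-\xi\cdot y$.

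At almost every time, $\sigma|v|'+|v|=\xi\cdot y$ for some unit $\xi$. Thus (S3) and (S4) give

$$
\sigma A'+A\ge\min_\xi B_\xi,\qquad\mathcal LB_\xi\ge GA+\langle h_jA_j+r_j\rangle .
$$

By Lemma A, all $A$ and $B_\xi$ stay nonnegative. Since $A_j\le1$, we obtain $\mathcal LB_\xi\ge\rho\langle A_j\rangle$.

Put $t_l=t_0+lT$ and $I_i(t)=\int_{t_0}^t\sum_jw_{ij}A_j$. On $[t_0,t_L]$, variation of constants yields

$$
B_{i,\xi}(t)\ge\delta\, I_i(t),\qquad A_i(t)\ge\delta\int_{t_0}^tI_i,
$$

where $\delta>0$ depends only on the listed quantities.

Targets have $A_j\ge\delta_0:=\rho$. Suppose that $A_j\ge\delta_{l-1}$ on $[t_{l-1},t_L]$ for all $j\in S_{l-1}$, and let $i\in S_l\setminus S_{l-1}$. Loads are at most $\bar d=\max\gamma_i^2/\Lambda$, so (C) gives

$$
I_i(t)\ge a\delta_{l-1}/2\qquad\text{for }t\ge t_l-a/(2\bar d).
$$

Hence $A_i,B_{i,\xi}\ge\delta_l$ on $[t_l,t_L]$, for a constant $0<\delta_l\le\delta_{l-1}$.

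By induction, the norm at $t_L$ is at most $1-\delta_L/2$. It is also nonincreasing, by the first part of the proof and homogeneity. Iteration proves the lemma. $\square$

### An identity for the weights

Let $W(c)=c-\eta(1+c^2)-\eta_0$, with derivative $W_c=1-2\eta c$. Expansion gives

$$
C_jW(c)+W_c(c)(c_j-C_jc)=W(c_j)+\eta J_j+\eta_0(1-C_j),\tag{S5}
$$

where

$$
J_j=(1-C_j)(1-c^2)+(c-c_j)^2 .
$$

We apply this with $c=e\cdot x$ and $c_j=e\cdot x_j$, so that $J_j\ge0$. On the circle, $c=\cos\theta$.

## C. Main theorems

### Proof of Theorem 1

Take $k=1$.

**Step 1: Invariance.** Put $u=\theta+\sigma\omega$. Let $\mathcal D$ be the set on which every agent has $|\theta|\le\beta$, $|u|\le\beta$ and $|\omega|\le1$. We have

$$
\sigma\theta'+\theta=u,\qquad\mathcal Lu=\langle\theta+\sin(\theta_j-\theta)\rangle .
$$

While all headings lie in $[-\pi/2,\pi/2]$, the quantity $\theta+\sin(\theta_j-\theta)$ is a convex combination of $\theta$ and $\theta_j$. Lemma A then applies to $A=\beta\mp\theta$ and $B=\beta\mp u$. Since $\beta<\pi/2$, continuity shows that $\mathcal D$ is invariant.

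As $\mathcal D$ is convex, it suffices to verify Lemma B uniformly on $\mathcal D$ and integrate along the segment joining two initial states.

For $\Delta<\pi/2$, take $P=Q=1$, $r_j=0$ and $\rho=\cos\Delta$. Since $C_j\ge\cos\Delta$, the lemma applies. From now on let $\Delta\ge\pi/2$.

**Step 2: The heading weight.** Set

$$
\eta=\frac b{(1+2b)^2}\le\frac18,\qquad\eta_0=0,\qquad s_0=\frac b{1+2b},\qquad M=1-2\eta,
$$

and let $P(\theta)=W(\cos\theta)$. On the arc,

$$
1\ge P\ge W(b)=\frac{b^2(4+3b)}{(1+2b)^2}\ge4s_0^2,
\qquad
0\le-P_{\theta\theta}=c+2\eta-4\eta c^2\le M.
$$

Write $C=C_j$ and $f=f_j$. We claim that

$$
S:=CP+P_\theta f-|C|P_j\ge s_0f^2.\tag{S6}
$$

We use $P_\theta f=W_c(c)(c_j-Cc)$ and the trigonometric identity $c^2+c_j^2-2Ccc_j=f^2$. They give

$$
\begin{aligned}
S&=(1-|C|)c_j+\eta\big[C(c^2+c_j^2)-2cc_j+(|C|-C)(1+c_j^2)\big]\\
&=(1-|C|)c_j+\eta\big[f^2(C-2cc_j)+(|C|-C)(1+c_j^2)\big]\\
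&\ge f^2\Big[c_j\Big(\frac1{1+|C|}-2\eta\Big)+\eta|C|\Big].
\end{aligned}
$$

The coefficient of $c_j$ is positive, and $c_j\ge b$. The last bracket is therefore at least

$$
\frac b{1+|C|}+\eta(1+|C|)-\eta(1+2b)\ge2\sqrt{b\eta}-\eta(1+2b)=s_0 .
$$

This proves (S6).

**Step 3: The inertial correction.** Since $\Lambda\ge3+\sqrt2>25/6$, we have $\tau>3/5$. By (S1),

$$
\frac1\sigma>\frac1b+\frac43\ge\frac1b+\frac{4b}{1+2b}=\frac M{s_0}.
$$

Thus $\rho_1:=s_0-\sigma M>0$. Define

$$
Q=P+\sigma P_\theta\,\omega-\sigma^2M\omega^2 .
$$

Clearly $Q\le P+\sigma P'\le2$. Concavity of $P$ and $M\ge3/4$ give

$$
Q\ge P(u)-\sigma^2M\ge4s_0^2-\tfrac43s_0^2>0 .
$$

Finally, (S1), (S2) and (S6) give

$$
\begin{aligned}
\mathcal LQ&\ge P+P_\theta\langle f_j\rangle+\varepsilon(P_{\theta\theta}+M)\omega^2-\sigma M\langle f_j^2\rangle\\
&\ge(1-\langle C_j\rangle)P+\big\langle|C_j|P_j+\rho_1f_j^2\big\rangle .
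\end{aligned}
$$

This is (S4) with $r_j=\rho_1f_j^2$. Also $h_j+r_j\ge C_j^2+\rho_1f_j^2\ge\rho_1$, so Lemma B applies. $\square$

### Proof of Theorem 2

Take $k=2$ and $\Lambda=1/b+42$. Then $\sigma\le2\varepsilon$, so $\tau\ge2/3$, and (S1) gives $1/\sigma\ge1/b+39$. Consequently

$$
\sigma\le\tfrac1{40},\qquad\tau\ge\tfrac{19}{20},\qquad\varepsilon\le\sigma<b,\qquad b-\sigma\ge39\sigma b .
$$

**Step 1: Invariance.** The height $c=e\cdot x$ satisfies

$$
\varepsilon c''+c'=\langle c_j-C_jc\rangle-\varepsilon c|\omega|^2.\tag{S7}
$$

Put $A=c-b$ and $B=A+\sigma c'-\sigma^2b|\omega|^2$. By (S2),

$$
\mathcal LB\ge(2-\langle C_j\rangle-\varepsilon|\omega|^2)A+\langle A_j\rangle+b\big\langle1-C_j-\sigma(1-C_j^2)\big\rangle .
$$

The coefficient of $A$ and the last term are nonnegative. By Lemma A, a solution starting at rest in the cap satisfies $c\ge b$ and $c+\sigma c'\ge b$ for all time.

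**Step 2: The weights.** In $W$, take $\eta=\sigma$ and $\eta_0=36\sigma^2$. Set

$$
P=W(c),\qquad Q_\xi=P+\sigma P'-\sigma^2c\,(\xi\cdot\omega)^2-7\sigma^3|\omega|^2 .
$$

Then $0\le c-P\le3\sigma$ and $Q_\xi\le P+\sigma P'\le2$.

The function $W$ is increasing and concave on $[0,1]$. By Step 1, both $P$ and $P+\sigma P'$ are therefore at least $W(b)$. Hence

$$
P,\ Q_\xi\ \ge\ b-\sigma-\sigma b^2-37\sigma^2-7\sigma^3\ \ge\ \sigma b/2 .
$$

**Step 3: Curvature cancels the transverse inertial term.** Put $E=|\omega|^2-(\xi\cdot\omega)^2$. Using (S7), (S2) and $|c'|\le|\omega|\le1$, we estimate the three parts of $Q_\xi$:

$$
\begin{aligned}
\mathcal L(P+\sigma P')&\ge2P+W_c(c)\langle c_j-C_jc\rangle-\varepsilon c|\omega|^2-2\sigma^2|\omega|^2,\\
\mathcal L\big(-\sigma^2c(\xi\cdot\omega)^2\big)&\ge\varepsilon c(\xi\cdot\omega)^2-\sigma c\langle\zeta_j^2\rangle-\sigma^2|\omega|^2,\\
\mathcal L(-7\sigma^3|\omega|^2)&\ge7\tau\sigma^2|\omega|^2-14\sigma^2\langle1-C_j\rangle .
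\end{aligned}
$$

Let $G_0=2-\langle C_j\rangle\ge1$. Then $G^2=G_0^2-2\varepsilon G_0E+\varepsilon^2|\omega|^2E$, so

$$
G\le G_0-\varepsilon E+\tfrac12\varepsilon^2|\omega|^2 .
$$

Since $0\le P\le1$ and $c-P\le3\sigma$,

$$
GP\le G_0P-\varepsilon cE+\tfrac72\sigma^2|\omega|^2 .
$$

Subtract this from the sum of the three estimates. The terms $\varepsilon cE$ cancel, and $7\tau-3\ge7/2$. With (S5) we obtain

$$
\mathcal LQ_\xi\ge GP+\big\langle P_j+\sigma J_j+22\sigma^2(1-C_j)-\sigma c\zeta_j^2\big\rangle.\tag{S8}
$$

**Step 4: The remaining term.** We first show that

$$
J_j\ge c(1-C_j^2)-4c_j(1-C_j).\tag{S9}
$$

If $c\le c_j$, the right side is nonpositive. Otherwise put $z=c-c_j\in[0,1]$ and $u=1-C_j\in[0,2]$. Since $zu^2+z^2\ge2z^{3/2}u\ge2z^2u$,

$$
u(1-z^2)+z^2-zu(2-u)\ge(1-z)^2u\ge0 .
$$

Also $c^2-z^2\le2c_j$. Thus

$$
J_j\ge zu(2-u)-2c_ju\ge cu(2-u)-4c_ju,
$$

which is (S9).

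We now distinguish two cases.

- If $P_j\ge2\sigma$, then $(1-h_j)P_j\ge\frac12\zeta_j^2P_j\ge\sigma c\zeta_j^2$.
- If $P_j<2\sigma$, then $c_j<5\sigma$. Since $\zeta_j^2\le1-C_j^2$, (S9) gives $\sigma J_j+20\sigma^2(1-C_j)\ge\sigma c\zeta_j^2$.

In both cases (S8) implies (S4), with $r_j=2\sigma^2(1-C_j)\ge\sigma^2\zeta_j^2$. Hence $h_j+r_j\ge\sigma^2$, and Lemma B applies.

The cap is geodesically convex. Join the two initial configurations by geodesics, with all agents at rest, and integrate the bound of Lemma B along this family. $\square$

### Proof of Theorem 3

**Step 1: Three moves.** Each move uses one fixed graph and ends in a parked state, either at a specified time or in the limit of a long wait. Agents not involved stay parked.

*Reset.* Link an uninformed agent, with weight $d/4$, to the leader with target $\phi$. The potential energy of the pair has critical values $\pm d/2\pm d/4$. Unless the agent is at $\phi+\pi$, the initial energy is below $-d/4$, and LaSalle's principle sends both agents to $\phi$. If it is at $\phi+\pi$, nothing moves. Since $0<\Delta<\pi$, using first the other leader and then this one sends every heading to $\phi$.

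*Average.* Link two uninformed agents that are not antipodal, with weight $d$. Their mean heading is constant, and their difference is a damped pendulum released from rest. Both converge to the midpoint of the shorter arc between them.

*Throw.* Suppose $m$ uninformed agents are at $x$ and another is at $x-g$, where $0<g\le\pi/2$. Link the latter to each of the former with weight $d/m$. The $m$ agents keep a common heading, and the sum of all $m+1$ headings is constant. Write the heading of the single agent relative to the others as $gV$. Then

$$
\ddot V+\gamma\dot V+\kappa_m\frac{\sin gV}{g}=0,\qquad V(0)=-1,\quad\dot V(0)=0,
$$

where $\kappa_m=d(1+1/m)$.

Consider this equation for all $(g,\kappa_m)\in[0,\pi/2]\times[d,2d]$, extended continuously to $g=0$. Energy decay gives $|V|\le1$ and $V\to0$. The origin is a focus because $\gamma^2<4d$. Hence $q=\max_tV(t)$ exists and is positive. It is lower semicontinuous in the parameters, so $q\ge q_0(\Lambda)>0$.

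Fix $m=\lceil2/q_0\rceil$, and remove the links when $V=q$. At that moment all the agents are at rest, and the single agent is at $x+f$, where

$$
f=g\,\frac{mq-1}{m+1}\in\Big[\frac g{m+1},\,g\Big).
$$

A finite list of moves can be approximated arbitrarily well by a schedule of finite duration, simultaneously for finitely many initial states. To do so, choose the waiting times from last to first and use continuous dependence.

**Step 2: Reaching every heading.** Call $x$ *available with $H$ helpers* if one list of moves takes every parked state to a parked state with a chosen uninformed agent at $x$. The list may involve only that agent, the leaders and $H$ other uninformed agents.

By resetting, $\pm\beta$ are available with no helpers. Suppose both ends of an interval shorter than $\pi$ are available with $H$ helpers. Then its dyadic points are available with $H+1$: average repeatedly with one more helper, placed each time at the appropriate end. In particular this applies to $[-\beta,\beta]$.

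Now suppose that $x$ and a dense subset of $[x-\ell,x]\subset\mathbb R$ are available with $H$ helpers. Put $g_0=\min(\ell,\pi/2)$, and choose an available $x-g$ with $g\in[g_0/2,g_0]$. Reusing the same $H$ helpers, place $m$ new helpers at $x$, one after another, and then the chosen agent at $x-g$. A throw makes $x+f$ available.

Thus $m+1$ more helpers extend the interval by at least $g_0/(2m+2)$. After $O_\Lambda(\log(2\pi/\Delta))$ rounds it covers the circle. Placing the $N_0$ designated agents in turn proves (a).

**Step 3: Persistent memory.** Choose an available heading $\pi+\psi$ with $|\psi|<\beta$, and allow one more helper. Single out one uninformed agent, and consider the following cycle:

1. Average that agent with a helper placed at $\pi+\psi$.
2. Average it with a helper placed at $0$.
3. Reset all other uninformed agents to $\beta$.

The cycle acts on the heading of the singled-out agent by

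$$
\theta\mapsto\begin{cases}(\theta+\psi+\pi)/4,&\psi<\theta\le\pi/2,\\ (\theta+\psi-\pi)/4,&-\pi/2\le\theta<\psi .\end{cases}
$$

The two intervals are attracted to $(\psi+\pi)/3$ and $(\psi-\pi)/3$, respectively. Let $Z$ be the corresponding pair of parked states. Let $U$ be a small compact neighborhood of $Z$ in the space of pairs of states.

From any pair in $U$, removing all links leads to a nearby parked pair, and repeated cycles then approach $Z$. So some finite schedule takes the given pair into the interior of $U$. We may require that it contain a full cycle and that each wait last at least unit time. The same schedule works for nearby pairs, so finitely many schedules suffice for all of $U$. One more handles the initial pair, in which the singled-out agent is at $\pm\beta$ and the other uninformed agents are at $\beta$.

Concatenate these schedules along the orbit of the initial pair. This defines one prescribed schedule under which the pair returns to $U$ infinitely often, so its two members do not converge to one another. The blocks have bounded duration. Each links every uninformed agent to a leader, directly or through a helper. Hence (C) holds with $L=3$, which proves (b). $\square$

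### Proof of Theorem 4

**Step 1: The roots.** The left side of (3) tends to $\mp\infty$ as $\theta\to\pm\pi/2$. Its two critical points satisfy $\cos^3\theta=\chi$, and its critical values are $\mu\pm(1-\chi^{2/3})^{3/2}$. Under the hypothesis it therefore has three simple zeros, and its signs from left to right are $+,-,+,-$.

**Step 2: The leaders.** Let $N_u$ be the number of uninformed agents. Give the leaders strength $\alpha\ge N_ud$ and damping $\sqrt{2\Lambda_L\alpha}$, so that their ratio is at least $\Lambda_L$.

In the time variable $\sqrt\alpha\,t$, each leader is a pendulum with fixed damping, subject to a force of size at most $N_ud/\alpha$. It starts at an exponentially stable equilibrium of the unforced pendulum. For large $\alpha$ it therefore stays within $\varepsilon^2$ of its target, whatever the other agents do.

**Step 3: An exact change of variable.** Use the normalized time of the uninformed agents. The dwell times become $h(1\pm\varepsilon\mu)$, where $h=\sqrt\varepsilon$. Let $s=\pm1$ indicate the current leader. Each uninformed agent satisfies $|\theta'|\le1$ and

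$$
\varepsilon\theta''+\theta'=s\sin\beta\cos\theta-\varepsilon\chi\sin\theta+O(\varepsilon^2).
$$

For $z=\operatorname{artanh}(\sin\theta)$ this becomes

$$
\varepsilon z''+z'=s\sin\beta+\varepsilon\big(z'^2\tanh z-\chi\sinh z\big)+O(\varepsilon^2\cosh z).\tag{S10}
$$

**Step 4: The period map.** Work in a fixed compact interval of $z$ whose interior contains the three roots and the stated initial headings. There $z'=O(1)$, so $z$ changes by $O(h)$ in one period.

Since $\sin\beta=1-O(\varepsilon^2)$, (S10) gives $\varepsilon z''+z'=s+O(\varepsilon)$. At time $t$ after the latest switch, or after the start,

$$
z'=s+O(\varepsilon)+O(e^{-t/\varepsilon}).
$$

The integral of $|z'^2-1|$ over a period is therefore $O(\varepsilon)$. The integral of $s$ is $2h\varepsilon\mu$.

Let $Z_l$ be the value of $z+\varepsilon z'$ after $l$ periods. Integrating (S10) and using $\varepsilon/h=h$, we obtain

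$$
Z_{l+1}-Z_l=2h\varepsilon\big[\mu+\tanh Z_l-\chi\sinh Z_l+O(h)\big],
$$

with an error that is uniform on the interval.

The leading term is the left side of (3), written in the variable $z$. Fix small neighborhoods of its zeros. For small $\varepsilon$, the increment outside them has the sign found in Step 1 and size at least a constant times $h\varepsilon$. All increments are $O(h\varepsilon)$.

A sequence starting in either stated range therefore moves to the neighborhood of the outer zero on that side. It then stays within $O(h\varepsilon)$ of that neighborhood, and in particular never leaves the compact interval. Between sampling times $z=Z_l+O(h)$, which proves the theorem. $\square$

### Proof of the Corollary

The upper bounds are Theorems 1 and 2.

A great circle through $e$ is invariant under (2) when it contains the targets. Counterexamples on the circle are therefore counterexamples in every dimension. Theorem 3(b), with leader damping at least $\gamma$, gives $\Lambda_c\ge4$.

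Fix $\chi\in(0,1)$ and $\mu=0$. For $\Delta$ close to $\pi$, Theorem 4 applies with $\Lambda=\chi\sec(\Delta/2)$. Its group satisfies (C) with $L=2$ and does not have a unique compromise. Hence $\Lambda_c\ge\chi\sec(\Delta/2)$, and letting $\chi\to1$ gives the limit.

Both counterexamples are undirected and have two fixed targets. $\square$
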